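# Effect of deepening energy minima on the mixing time of the Metropolis algorithm: an asymptotically sharp factor of two

Claude

*Autonomous unpublished manuscript*

**Keywords:** Metropolis algorithm; Markov chain mixing time; Time change; Maximal inequality; Protein folding

## Abstract

Nakade and Biswas (2012) proved that lowering the energy of the ground state never decreases the second largest eigenvalue of the lazy Metropolis chain. We study the mixing time itself, and allow any set of pairwise non-adjacent local minima to be lowered by arbitrary amounts. We prove that the old worst-case $\epsilon$-mixing time is at most twice the new one plus eight times the new relaxation time. This holds in total variation, $L^2$ and $L^\infty$ for $\epsilon\le 1/2$, and in relative entropy for $\epsilon\le 1/32$. The factor two is optimal: for every $\epsilon<1/2$, lowering the ground state alone can divide the total variation mixing time by a factor arbitrarily close to two. In each of the four distances, the largest possible speed-up tends to exactly two as $\epsilon\to0$. The upper bounds apply to every state-dependent slowdown of a finite lazy reversible chain, and they remove the logarithmic factor from a robustness theorem of Hermon and Peres.

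## 1. Introduction

Why does a protein find its native conformation so quickly? From simulations of the Metropolis algorithm on a lattice model, Šali, Shakhnovich and Karplus [13] proposed that the decisive feature is a large gap between the two lowest energies. Clote [4] supported this with an upper bound on the mixing time that improves as the gap grows. Nakade and Biswas [11] then proved that if the gap is widened by lowering the ground state, the second largest eigenvalue of the chain does not decrease. They read this as monotonicity of the mixing time, and asked what happens when the energies are changed in other ways.

The eigenvalue, however, determines the mixing time only up to a factor of order $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least stationary probability. The theorem of [11] therefore leaves room for an unbounded speed-up.

Lowering a local minimum amounts to making the chain wait longer there. The closest earlier results on such changes assume that they are *bounded*. Peres and Sousi [12, Corollary 9.5] showed that bounded changes of the holding probabilities of a reversible chain alter its total variation mixing time by a bounded factor. Hermon and Peres [7, Corollary 2.1] showed that multiplying the rows of a reversible generator by numbers in $(1/M,M)$ alters the $L^2$ and entropy mixing times by a factor $O(M\log M)$. For worst-case total variation, a one-sided bound with an unspecified constant can also be extracted from Aldous's equivalences [1, Theorem 4.6]. Without reversibility, even a bounded slowdown can lower the order of the mixing time [3].

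We treat unbounded slowdowns in four distances, and find the sharp leading constant.

- Theorem 1 compares the two chains from every initial distribution, in total variation, entropy and $L^2$. Its error term involves only the two relaxation times.
- Theorem 2 shows that the worst-case speed-up is at most $2+O(1/\log(1/\epsilon))$ for small $\epsilon$, in these distances and in $L^\infty$. As a consequence, the factor $O(M\log M)$ of [7] becomes $O(M)$.
- Theorem 3 shows that the constant 2 is approached in exactly the setting of [11]. Thus the eigenvalue theorem of [11] is correct, but the mixing time is not monotone: even the usual $1/4$-mixing time can be almost halved.

The use of maximal functions to pass from random times to fixed times comes from Basu, Hermon and Peres [2] and from [7]. We need a different maximal inequality, which bounds the maximal function of one chain in the stationary measure of the *other* chain. The two measures may be almost singular.

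## 2. Preliminaries

Throughout, $P$ is an irreducible, reversible transition matrix on a finite set $\Omega$ with $|\Omega|\ge3$. It is lazy, that is, $P(x,x)\ge1/2$. Its stationary distribution is $\pi$, its second largest eigenvalue is $\lambda$, and its relaxation time is $\tau=1/(1-\lambda)$. All its eigenvalues lie in $[0,1]$. Logarithms are natural.

A transition matrix $\tilde P$ is a *slowdown* of $P$ if, for some $w:\Omega\to[1,\infty)$,
$$\tilde P(x,y)=P(x,y)/w(x)\qquad(x\ne y).$$
Then $\tilde P$ is lazy, and reversible with respect to $\tilde\pi=w\pi/Z$, where $Z=\sum_x w(x)\pi(x)$.

Our main example is the Metropolis chain. Take a connected $\Delta$-regular graph with a value $V_x>0$ at each vertex, the Boltzmann weight of $x$. For adjacent $x,y$ put
$$P(x,y)=\frac1{2\Delta}\min\{1,V_y/V_x\},$$
and put the remaining mass on the diagonal. Call $x$ a *local minimum* (of the energy) if $V_x\ge V_y$ for all its neighbours $y$. The *ground state* is the vertex of largest value.

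Let $\tilde V$ be obtained by increasing $V$ on a set of pairwise non-adjacent local minima. A move into such a vertex is accepted both before and after the change. A move out of it has its probability divided by $\tilde V_x/V_x$. Hence the new Metropolis chain is the slowdown with $w=\tilde V/V$. We speak of a *ground state instance* if the values are distinct and only the largest is increased. This is the setting of [11].

For an initial distribution $\mu$, let $h=\mu P^t/\pi$ and define
$$d_{\rm TV}(\mu,t)=\tfrac12\pi(|h-1|),\qquad d_{\rm Ent}(\mu,t)=\pi(h\log h),$$
$$d_2(\mu,t)=\pi((h-1)^2)^{1/2},\qquad d_\infty(\mu,t)=\max|h-1|.$$
For each of these distances $d_*$, let $t_*(\mu,\epsilon)$ be the least $t$ with $d_*(\mu,t)\le\epsilon$. Omitting $\mu$ means taking the maximum over $\mu$, which is attained at a point mass. The distances are non-increasing in $t$, and satisfy the standard relations (see [7,10])
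$$\lambda^t\le 2d_{\rm TV}(t)\le d_2(t)\le d_\infty(t),\qquad 2d_{\rm TV}(t)^2\le d_{\rm Ent}(t)\le d_2(t)^2. \tag{1}$$
Moreover $d_\infty(2t)=d_2(t)^2$, so
$$t_2(\epsilon)=\lceil t_\infty(\epsilon^2)/2\rceil. \tag{2}$$

We also use a theorem of Cohen et al. [5] on the relative entropy $H$. If any two rows of a stochastic matrix $K$ are within total variation distance $q$, then for all distributions $\nu,\nu'$,
$$H(\nu K\,|\,\nu'K)\le q\,H(\nu\,|\,\nu'). \tag{3}$$

**Notations.** A tilde marks a quantity belonging to a slowdown $\tilde P$ of $P$. We write $\|f\|_\nu^2=\nu(f^2)$ and $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$. We put
$$\eta(s)=\sqrt{\tilde\tau/\tau}\;\lambda^s,\qquad s(\delta)=\Big\lceil\tau\Big(\tfrac12\log\frac{\tilde\tau}{\tau}+\log\frac1\delta\Big)\Big\rceil .$$

## 3. Results

We begin with a Poincaré inequality that involves both stationary measures. Part (i) below is the usual variational comparison, and already contains the theorem of [11].

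**Lemma 1.** (i) $\tilde\tau\ge\tau$. (ii) *If $\pi(g)=0$, then $\|g\|_{\tilde\pi}^2\le\tilde\tau\,\mathcal E(g)$.*

**Proof.** The Dirichlet form of $\tilde P$ is $\mathcal E/Z$. Hence, for every $g$,
$$\operatorname{Var}_\pi g\le\min_c\sum_x w(x)\pi(x)(g(x)-c)^2=Z\operatorname{Var}_{\tilde\pi}g\le\tilde\tau\,\mathcal E(g). \tag{4}$$
This gives (i).

The density $u=\pi/\tilde\pi=Z/w$ satisfies $\tilde\pi(u)=1$ and $\operatorname{Var}_{\tilde\pi}u=\pi(u)-1\le Z-1$. If $\pi(g)=0$, then $\tilde\pi(g)=-\operatorname{Cov}_{\tilde\pi}(u,g)$, so $\tilde\pi(g)^2\le(Z-1)\operatorname{Var}_{\tilde\pi}g$. Therefore $\|g\|^2_{\tilde\pi}\le Z\operatorname{Var}_{\tilde\pi}g$, and (4) gives (ii). □

**Lemma 2.** *If $\pi(f)=0$ and $s\ge3\tau/2$ is an integer, then*
$$\Big\|\sup_{k\ge s}|P^kf|\Big\|_{\tilde\pi}\le\eta(s)\,\|f\|_\pi .$$

**Proof.** Let $g_k=(I-P)P^kf$. As $P^kf\to0$, the supremum is at most $\sum_{k\ge s}|g_k|$ pointwise.

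The function $(1-v)^3v^{2k}$ increases on $[0,2k/(2k+3)]$, and this interval contains $\lambda$ when $k\ge3\tau/2$. Expanding $f$ in eigenfunctions of $P$ thus gives
$$\mathcal E(g_k)\le\tau^{-3}\lambda^{2k}\|f\|_\pi^2\qquad(k\ge s).$$
Since $\pi(g_k)=0$, Lemma 1 yields
$$\sum_{k\ge s}\|g_k\|_{\tilde\pi}\le\tilde\tau^{1/2}\tau^{-3/2}\frac{\lambda^s}{1-\lambda}\|f\|_\pi=\eta(s)\|f\|_\pi.\qquad\square$$

The next lemma recovers the law of the original chain from that of its slowdown.

**Lemma 3.** *For every $\mu$ and all integers $t,s\ge0$, there is a stochastic matrix $K$ with $\mu\tilde P^tK=\mu P^{t+s}$, such that each row $K(y,\cdot)$ is a convex combination of the rows $P^k(y,\cdot)$, $k\ge s$.*

**Proof.** Let $X$ be a $P$-chain started from $\mu$. Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of $X$. Define
$$\sigma_0=0,\qquad\sigma_{j+1}=\sigma_j+\mathbf 1\{U_{j+1}\le1/w(X_{\sigma_j})\}.$$
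Given the $U_i$, each $\sigma_j$ is a stopping time of $X$, and $\sigma_j\le j$. The process $X_{\sigma_j}$ takes a $P$-step with probability $1/w$ and otherwise stays, so it is a $\tilde P$-chain. By the Markov property,
$$\mu P^{t+s}=\sum_y\sum_{k\le t}\Pr(\sigma_t=k,\,X_{\sigma_t}=y)\,P^{t+s-k}(y,\cdot).$$
Take $K(y,\cdot)=\sum_{k\le t}\Pr(\sigma_t=k\mid X_{\sigma_t}=y)P^{t+s-k}(y,\cdot)$. If $\mu\tilde P^t(y)=0$, take $K(y,\cdot)=P^s(y,\cdot)$. □

**Theorem 1.** *Let $\tilde P$ be any slowdown of $P$. For every $\mu$ and all integers $t\ge0$ and $s\ge3\tau/2$,*
$$d_{\rm TV}(\mu,t+s)\le d_{\rm TV}(s)\,\tilde d_{\rm TV}(\mu,t)+\tfrac12\eta(s), \tag{5}$$
$$d_2(\mu,t+s)\le\eta(s)\sqrt{1+\tilde d_2(\mu,t)^2}, \tag{6}$$
$$d_{\rm Ent}(\mu,t+s)\le2\min\{1,2d_{\rm TV}(s)\}\,\tilde d_{\rm Ent}(\mu,t)+\eta(s)^2. \tag{7}$$

**Proof.** Let $\nu=\mu\tilde P^t$, and let $K$ be as in Lemma 3. By Lemma 2,
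$$\|Kf\|_{\tilde\pi}\le\eta(s)\|f\|_\pi\quad\text{whenever }\pi(f)=0. \tag{8}$$
Also, every row of $K$ is within total variation distance $d_{\rm TV}(s)$ of $\pi$.

For $A\subseteq\Omega$ let $f=\mathbf 1_A-\pi(A)$. Then $\|f\|_\pi\le1/2$ and $0\le|Kf|\le d_{\rm TV}(s)$. Hence
$$|\nu K(A)-\pi(A)|\le\nu(|Kf|)\le\tilde\pi(|Kf|)+d_{\rm TV}(s)\,\|\nu-\tilde\pi\|_{\rm TV},$$
and (8) gives (5).

If $\pi(f)=0$ and $\|f\|_\pi=1$, then $\nu(Kf)\le\|\nu/\tilde\pi\|_{\tilde\pi}\,\eta(s)$ by (8) and Cauchy–Schwarz. Taking the supremum over $f$ gives (6).

The same argument with $\tilde\pi$ in place of $\nu$ shows that $\psi=\tilde\pi K$ satisfies $\sum_x\psi(x)^2/\pi(x)\le1+\eta(s)^2$. Put $\varphi=\nu K$, whose support lies in that of $\psi$. By Jensen's inequality,
$$H(\varphi|\pi)=2H(\varphi|\psi)+\sum_{x:\varphi(x)>0}\varphi(x)\log\frac{\psi(x)^2}{\varphi(x)\pi(x)}\le2H(\varphi|\psi)+\eta(s)^2 .$$
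Now (3), with $q=\min\{1,2d_{\rm TV}(s)\}$, gives (7). □

For $0<\delta\le1/5$ we have $s(\delta)\ge3\tau/2$ and $\eta(s(\delta))\le\delta$. Theorem 1 and (2) therefore give the following.

**Corollary 1.** *For every $\mu$, every $\epsilon>0$ and every $\delta\in(0,1/5]$,*
$$\begin{aligned}
t_{\rm TV}(\mu,\epsilon+\delta)&\le\tilde t_{\rm TV}(\mu,\epsilon)+s(\delta),\\
t_{\rm Ent}(\mu,2\epsilon+\delta^2)&\le\tilde t_{\rm Ent}(\mu,\epsilon)+s(\delta),\\
t_2(\mu,\sqrt2\,\delta)&\le\tilde t_2(\mu,1)+s(\delta).
\end{aligned}$$
*From the worst start, also $t_\infty(2\delta^2)\le\tilde t_\infty(1)+2s(\delta)+1$.*

Our main result compares the two chains at the same accuracy.

**Theorem 2.** *Let $\tilde P$ be any slowdown of $P$. Suppose that $*\in\{{\rm TV},2,\infty\}$ and $0<\epsilon\le1/2$, or that $*={\rm Ent}$ and $0<\epsilon\le1/32$. Then*
$$t_*(\epsilon)\le2\,\tilde t_*(\epsilon)+8\tilde\tau. \tag{9}$$
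*If in addition $\epsilon<1/2$, then*
$$t_*(\epsilon)\le\Big(2+\frac{32}{\log(1/(2\epsilon))}\Big)\,\tilde t_*(\epsilon). \tag{10}$$

**Proof.** Let $t=\tilde t_*(\epsilon)$ and $s_0=s(1/5)$. From $\tau\log(\tilde\tau/\tau)\le\tilde\tau-\tau$ we get $s_0\le\tilde\tau\log5+1\le3\tilde\tau$. By Lemma 1(i) and (5),
$$\eta(t+s_0)\le\tfrac15\tilde\lambda^t,\qquad d_{\rm TV}(t+s_0)\le\tilde d_{\rm TV}(t)+\tfrac1{10}.$$
We now apply Theorem 1 a second time, with $s=t+s_0$, and use (1) to bound $\tilde\lambda^t$.

*Case 1: total variation.* Here $\tilde\lambda^t\le2\epsilon$, so (5) gives
$$d_{\rm TV}(2t+s_0)\le(\epsilon+\tfrac1{10})\epsilon+\tfrac15\epsilon\le\epsilon .$$

*Case 2: entropy.* Here $\tilde d_{\rm TV}(t)\le\sqrt{\epsilon/2}\le1/8$ and $\tilde\lambda^{2t}\le2\epsilon$, so (7) gives
$$d_{\rm Ent}(2t+s_0)\le4(\tfrac18+\tfrac1{10})\epsilon+\tfrac2{25}\epsilon\le\epsilon .$$

*Case 3: $L^2$.* Here $\tilde\lambda^t\le\epsilon$, so (6) gives $d_2(2t+s_0)\le\frac15\epsilon\sqrt{1+\epsilon^2}\le\epsilon$. This case is valid for all $\epsilon\le1$.

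*Case 4: $L^\infty$.* By (2) and Case 3,
$$t_\infty(\epsilon)\le2t_2(\sqrt\epsilon)\le4\tilde t_2(\sqrt\epsilon)+2s_0\le2\tilde t_\infty(\epsilon)+2+2s_0 .$$

As $\tilde\tau\ge1$, this proves (9).

The trace of $\tilde P$ is at least $|\Omega|/2$ and $|\Omega|\ge3$, so $\tilde\lambda\ge1/4$. Consequently $\log(1/\tilde\lambda)\le2/\tilde\tau$. In all four cases $\tilde\lambda^t\le\sqrt{2\epsilon}$, and hence
$$\tilde\tau\le4\,\tilde t_*(\epsilon)/\log(1/(2\epsilon)). \tag{11}$$
Substituting in (9) gives (10). □

**Corollary 2.** *Multiply the rows of the generator of a finite, irreducible, reversible continuous-time chain by arbitrary numbers in $(0,M]$, and mark the new chain by a tilde. Then $t_*(1/2)\le CM\,\tilde t_*(1/2)$ for $*\in\{2,{\rm Ent}\}$, where $C$ is an absolute constant.*

**Proof.** Rescaling time, we may assume $M=1$. Let $A,\tilde A$ be the generators. Apply (9), whose proof did not use $|\Omega|\ge3$, to $I+hA$ and $I+h\tilde A$, and let $h\to0$. The continuous-time distances are continuous and strictly decreasing, so (9) holds in continuous time. For $L^2$ we conclude from $e^{-\tilde t_2(1/2)/\tilde\tau}\le1/2$.

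For entropy, let $t=\tilde t_{\rm Ent}(1/2)$. Kullback's inequality $d_{\rm Ent}\ge2d_{\rm TV}^2+\frac49d_{\rm TV}^4$ [9] gives $\tilde d_{\rm TV}(t)\le0.49$. Thus $e^{-t/\tilde\tau}\le0.98$, and (3) gives $\tilde d_{\rm Ent}(kt)\le0.98^{k-1}/2$. So $\tilde\tau$ and $\tilde t_{\rm Ent}(1/32)$ are both $O(t)$, and (9) with $\epsilon=1/32$ completes the proof. □

Applied in both directions, Corollary 2 replaces the factor $CM\log M$ of [7, Corollary 2.1] by $CM$. Multiplying all rows by the same number shows that this order is optimal.

We now show that the constant 2 cannot be lowered, even for the change of energy considered in [11].

**Theorem 3.** *Let $\kappa>0$.*

(a) *For every $\epsilon\in(0,1/2)$ there is a ground state instance on a 5-regular graph with*
$$t_{\rm TV}(\epsilon)\ge(2-\kappa)\,\tilde t_{\rm TV}(\epsilon)\qquad\text{and}\qquad\tilde\tau\le\kappa\,\tilde t_{\rm TV}(\epsilon).$$

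(b) *For each of the four distances and every sufficiently small $\epsilon>0$, there is a ground state instance on a hypercube with $t_*(\epsilon)\ge(2-\kappa)\,\tilde t_*(\epsilon)$.*

Together with (10), this shows that in each of the four distances the supremum of $t_*(\epsilon)/\tilde t_*(\epsilon)$ tends to 2 as $\epsilon\to0$. The supremum may be taken over ground state instances or over all slowdowns.

Part (a) uses two routes of different lengths, as in an example of Aldous [10, Chapter 18], and reverses paths through a cut vertex, as in [6]. Part (b) uses a funnel landscape like that of [14]. It is tuned so that distant starts do not excite the slowest mode, which is the mechanism of the strong Mpemba effect [8].

In both constructions we establish finitely many strict inequalities between quantities that are continuous in the values. The ground state is unique, and ties among the other values can then be removed by a small perturbation.

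**Proof of (a).** Fix a small $\delta>0$ and let $n$ be large. Parameters $\zeta\in(0,1)$ and $r>0$ are chosen below, and $m=\lfloor(1-\zeta)n\rfloor$. Take three paths with a common endpoint $0$,
$$0,b',b;\qquad0,y_1,\dots,y_m;\qquad0,x_1,\dots,x_{2n},$$
and add the edge $\{0,x_n\}$.

To make the graph 5-regular we use *pads*. A pad is $K_7$ with a two-edge path and two further edges removed, these three pieces being vertex-disjoint. It has one vertex of degree 4 and six of degree 5. For each unit of missing degree at a vertex, join that vertex to the degree 4 vertex of a new pad.

For small $\theta>0$, give all pad vertices the value $\theta^{3n}$, and put
$$V_0=n^{3/4}+1,\quad V_b=n^{3/4},\quad V_{b'}=1,\quad V_{y_j}=\zeta^j,$$
$$V_{x_j}=\theta^j\ \ (j\ne n),\qquad V_{x_n}=r\theta^{n-1},\qquad\tilde V_0=1/\theta .$$
For fixed $n$, both transition matrices and both stationary distributions converge as $\theta\to0$. It suffices to prove strict inequalities for the limits, which we now denote by $P,\tilde P,\pi,\tilde\pi$.

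In the limit no pad is ever entered, and $\Gamma=\{x_1,\dots,x_{2n}\}$ is never entered from $0$. The state $0$ is absorbing for $\tilde P$. The matrix $P$ is reversible with respect to $\pi$, which is proportional to $V$ on $\{0,b',b,y_1,\dots,y_m\}$ and vanishes elsewhere. The hitting time $T$ of $0$ has the same law for both chains, and
$$\tilde d_{\rm TV}(t)=\max_z\Pr\nolimits_z(T>t).$$

*Hitting times from $\Gamma$.* Within $\Gamma$ the index only decreases, except inside the pair $\{x_{n-1},x_n\}$. This pair is left with probability $1/10$ at each step. Let $p$ be the probability that, starting from $x_n$, it is left towards $x_{n-2}$ rather than $0$. A first-step calculation gives $p=1/(2+r)$ for $r\le1$ and $p=1/(2r+1)$ for $r\ge1$. So $p$ can be given any value in $(0,1/2)$.

Start in $\Gamma$ or in a pad attached to it. Then $T$ consists of the time in the pad, the time in the pair, and an independent geometric time of mean 10 for each other vertex of $\Gamma$ visited. The first two have exponential tails, uniformly in $n$ and $r$. The number of geometric times exceeds $n$ with probability at most $p$. From $x_{2n}$, this number is $n$ with probability $1-p$ and $2n-2$ with probability $p$.

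Put $t_-=\lceil10(1+\delta)n\rceil$ and $t_+=\lfloor10(2-\delta)n\rfloor$. By Chernoff's bound there is $c=c(\delta)>0$ such that, for large $n$, all $r$, and all these starts $z$,
$$\Pr\nolimits_z(T>t_-)\le p+e^{-cn},\qquad\Pr\nolimits_{x_{2n}}(T>t_+)\ge p-e^{-cn}. \tag{12}$$
Choose $r$ so that $p=\epsilon-2e^{-cn}$. Fix $\zeta$, independent of $n$, with $(1-\zeta)\log(1/\zeta)\le c/2$. Then $\pi(0)=\frac12+o(1)$, and $\pi(y_j)\ge e^{-cn/2}/n$ for all $j$ when $n$ is large.

*The new chain is mixed at time $t_-$.* The passage time from $y_i$ to $y_{i-1}$, where $y_0=0$, has mean $10(1-\zeta^{m-i+1})/(1-\zeta)$. Its variance is bounded, since the drift is a positive constant. So from $y_j$,
$$\mathbb E\,T=10j/(1-\zeta)+O(1),\qquad\operatorname{Var}T=O(n). \tag{13}$$
From $b$ or $b'$ we have $\mathbb E\,T=O(n^{3/4})$. Hence $\Pr_z(T>t_-)=o(1)$ uniformly over the starts not covered by (12). Together with (12), this gives $\tilde d_{\rm TV}(t_-)<\epsilon$.

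*The old chain is not mixed at time $t_+$.* By (13) there is $y=y_j$ with
$$\mathbb E_yT=t_+-10n-2n^{2/3}+O(1).$$
Suppose $|k-10n|\le n^{2/3}$. By Chebyshev's inequality, with probability $1-o(1)$ the chain started at $y$ first hits $0$ during $[t_+-k-4n^{2/3},\,t_+-k]$. It leaves $0$ with probability $O(n^{-3/4})$ per step. So $P^{t_+-k}(y,0)=1-o(1)$, uniformly in these $k$.

From $x_{2n}$, the event $|T-10n|\le n^{2/3}$ has probability $1-\epsilon+o(1)$. By the Markov property and reversibility,
$$\frac{P^{t_+}(x_{2n},y)}{\pi(y)}=\sum_{k\le t_+}\Pr\nolimits_{x_{2n}}(T=k)\frac{P^{t_+-k}(y,0)}{\pi(0)}\ge2(1-\epsilon)-o(1).$$
Testing with the set $\Gamma\cup\{y\}$ and using (12), we obtain for large $n$
$$d_{\rm TV}(t_+)\ge\epsilon-3e^{-cn}+(1-2\epsilon-o(1))\,e^{-cn/2}/n>\epsilon .$$

*The relaxation time.* The limit matrix $\tilde P$ is block triangular, and the block $\{0\}$ gives the eigenvalue 1. The other diagonal blocks are as follows.

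- The pads, the pair and the remaining single vertices of $\Gamma$ have spectral radii bounded away from 1.
- The block $\{b,b'\}$ has mean exit time $O(n^{3/4})$, so its spectral radius is at most $1-c'n^{-3/4}$ for a constant $c'>0$.
- The block $B$ of the $y_j$ satisfies $Bg\le(1-(1-\sqrt\zeta)^2/10)g$ for the positive function $g(y_j)=\zeta^{-j/2}$.

By continuity of eigenvalues, $\tilde\tau=O(n^{3/4})$ for small $\theta$. Finally $\tilde t_{\rm TV}(\epsilon)>n$, since $x_{2n}$ is at distance $n+1$ from $0$. Taking $\delta$ small, then $n$ large, then $\theta$ small proves (a). □

**Proof of (b).** Fix $\delta\in(0,1/14)$ and any $\ell$ with $\delta e^{\delta\ell}>3$. Asymptotic notation refers to $n\to\infty$. The graph is the product of $\{0,1\}^n$ with the cycle $\mathbb Z_4$, which is a hypercube. Put $D=2(n+2)$, $L=\log n$ and $N=DL$.

*A reference chain.* Let $W(x,i)=n^{-|x|}U_i$, where $|x|$ is the number of ones and $(U_0,\dots,U_3)=(4,1,1,1)$. The total value is at most $7e$. Let $R$ be the Metropolis chain for $W$, with stationary distribution $\omega$.

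The matrix $D(I-R)$ is a sum of operators acting on separate coordinates, so the eigenfunctions of $R$ are products. The operator of one bit has eigenvalues $0$ and $1+1/n$, and the square of its normalized non-constant eigenfunction is at most $n$. The operator of the cycle does not depend on $n$, and the squares of its normalized eigenfunctions sum to at most 7. Thus the spectral gap of $R$ is of order $1/D$, and for $t\ge N$ and all $z$,
$$\|R^t(z,\cdot)/\omega\|_\omega^2\le7\sum_k\binom nkn^ke^{-2kt/D}\le7e. \tag{14}$$

The vertices $a=(\mathbf 0,0)$ and $b=(\mathbf 0,2)$ are non-adjacent local minima. Let $T$ be the hitting time of $\{a,b\}$, let $\Omega'$ be the complement of this set, and let $B$ be the restriction of $R$ to $\Omega'$. A function $g$ vanishing on $\{a,b\}$ satisfies $\operatorname{Var}_\omega g\ge\omega(\{a,b\})\|g\|_\omega^2$. Hence $B$ has norm at most $1-c/D$ on $L^2(\omega)$, for a constant $c>0$. With (14), this gives for fixed $u>1$ and $t=\lfloor uN\rfloor$
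$$\Pr\nolimits_z(T>t)\le\|B^t(z,\cdot)/\omega\|_\omega=O(n^{-c(u-1)}). \tag{15}$$
Here $B^t(z,\cdot)=0$ for $z\in\{a,b\}$.

Let $h(z)$ be the probability of reaching $a$ before $b$ from $z$, and put
$$\alpha=\tfrac17\sum_iU_i\,h(\mathbf 0,i)\in[\tfrac47,\tfrac67].$$
Since $h$ is harmonic on $\Omega'$ and $\omega((R-I)h)=0$,
$$\mathcal C:=\sum_{z\sim a}W(z)(1-h(z))=\sum_{z\sim b}W(z)h(z).$$
The second sum is at most 3. Adding the two sums and keeping only the two common neighbours gives $\mathcal C\ge1$.

*The instance.* For $\beta\in\{\alpha-\delta,\alpha\}$, let $Q$ be the Metropolis chain whose values equal $W$ on $\Omega'$, and
$$V_b=\frac{\mathcal CL}{\alpha\ell},\qquad V_a=\frac{\beta}{1-\beta}V_b .$$
As $\beta>1/2$, the ground state is $a$ for large $n$. We take $P=Q$ with $\beta=\alpha-\delta$, and $\tilde P=Q$ with $\beta=\alpha$. These differ only in that $V_a$ is increased.

The rows of $Q$ and $R$ indexed by $\Omega'$ agree. The stationary distribution $\pi_Q$ satisfies $\pi_Q(\Omega')=O(1/L)$ and $\pi_Q(a)=\beta+o(1)$, and $\omega/\pi_Q=O(L)$ on $\Omega'$.

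*Reduction to two states.* By stationarity,
$$Q^k(z,y)\le\pi_Q(y)/\pi_Q(z)=O(\pi_Q(y))\qquad(z\in\{a,b\},\ k\ge0). \tag{16}$$
Let $t=\lfloor uN\rfloor$ with $u>1$ fixed. Decomposing at $T$ gives $Q^t(z,y)\le B^t(z,y)+O(\pi_Q(y))$ for all $z$ and all $y\in\Omega'$. By (15), both $Q^t(z,\Omega')$ and the contribution of $\Omega'$ to the squared $L^2$ distance are $o(1)$. Since $\beta(1-\beta)>1/9$, the chain $Q$ satisfies, uniformly in $z$,
$$d_2(z,t)^2=\frac{(Q^t(z,a)-\beta)^2}{\beta(1-\beta)}+o(1)\le9\,(Q^t(z,a)-\beta)^2+o(1). \tag{17}$$

Put $\rho=\alpha\ell/\beta$ and $\xi=1-\rho/N$. The choice of $V_a$ and $V_b$ gives
$$(Q-I)h=-\frac\rho N\,(h-\beta)\,\mathbf 1_{\{a,b\}} .$$
For $z\in\{a,b\}$ let $m_k=Q^kh(z)-\beta$. By (16), $m_{k+1}=\xi m_k+O(1/(NL))$ and $Q^k(z,a)=Q^kh(z)+O(1/L)$. Hence, uniformly in $k$,
$$Q^k(z,a)-\beta=\xi^k(h(z)-\beta)+O(1/L).$$
For an arbitrary start $z$, (15) and the strong Markov property now give
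$$Q^t(z,a)-\beta=\mathbb E_z\big[\xi^{(t-T)_+}(h(X_T)-\beta)\big]+o(1).$$

Let $S\le T$ be the first time at which all $n$ bits are zero. The norm bound on $B$ and the inequality $\omega(\mathbf 0,i)\ge1/(7e)$ give $\mathbb E_z(T-S)=O(D)=o(N)$. So we may replace $T$ by $S$ in the exponent. Conditioning at time $S$ then yields
$$Q^t(z,a)-\beta=\mathbb E_z\big[\xi^{(t-S)_+}(h(X_S)-\beta)\big]+o(1). \tag{18}$$

This expectation may be computed under $R$. Condition on which steps select the cycle coordinate, and on the trajectory of the bits. This determines $S$, while the cycle coordinate performs a fixed ergodic chain, with stationary distribution $U/7$, at the selected steps. With probability $1-o(1)$, at least $\sqrt L$ of the first $D\sqrt L$ steps select the cycle. Therefore, on the event $\{S\ge D\sqrt L\}$, we may replace $h(X_S)$ by $\alpha$ in (18), at a cost $o(1)$ uniform in $z$.

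*The new chain.* Here $\beta=\alpha$ and $\rho=\ell$. The event $\{S\ge D\sqrt L\}$ contributes $o(1)$ to (18). Its complement contributes at most $e^{-\ell u}+o(1)$ in absolute value. With $u=1+\delta$, (17) gives $\tilde d_2(t)<3e^{-\ell}$ for large $n$.

*The old chain.* Here $\alpha-\beta=\delta$ and $\rho\le(1+2\delta)\ell$. Start with all bits equal to 1. Then $S/N\to1$ in probability: the lower bound is the coupon collector's, and the upper bound is (15). With $u=2-3\delta$, (18) gives for large $n$
$$d_{\rm TV}(t)\ge\delta e^{-\rho(1-3\delta)}-o(1)\ge\delta e^{-(1-\delta)\ell}-o(1)>3e^{-\ell}.$$

Thus, for $\epsilon=3e^{-\ell}$,
$$\tilde t_2(\epsilon)\le(1+\delta)N,\qquad t_{\rm TV}(\epsilon)\ge(2-3\delta)N .$$
By (1), the ratio of the old to the new mixing time is at least $(2-3\delta)/(1+\delta)$ for total variation and $L^2$ at level $\epsilon$, and for entropy at level $\epsilon^2$. By (2), the same holds up to $o(1)$ for $L^\infty$ at level $\epsilon^2$. As $\delta$ is arbitrary and $\ell$ is any sufficiently large real number, (b) follows. □

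## 4. Discussion

Theorem 2 rules out a large gain in mixing time from deepening non-adjacent local minima, whatever their number and depth. In many families even a first-order gain is impossible. Fix $\epsilon<1/2$ and $\delta\le1/5$, and consider chains with $\tau=o(t_{\rm TV}(\epsilon+\delta))$. Then all their slowdowns satisfy
$$\tilde t_{\rm TV}(\epsilon)\ge(1-o(1))\,t_{\rm TV}(\epsilon+\delta).$$
Indeed, write $t=t_{\rm TV}(\epsilon+\delta)$. If $\tilde t_{\rm TV}(\epsilon)<t$, then $\tilde\tau=O(t)$ by (11). So $s(\delta)=O(\tau\log(t/\tau))=o(t)$, and Corollary 1 applies. Theorem 3(a) shows that the slack $\delta$ cannot be omitted.

The way in which the energy gap is widened also matters. Clote raises the second lowest energy, whereas [11] lowers the lowest. Suppose that the second lowest state is not adjacent to the ground state and remains second lowest. Then Clote's operation is the *inverse* of a slowdown, and by Lemma 1 it never increases the relaxation time. In this case the two operations act in opposite directions, and [11] does not conflict with what Clote expected.

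Nakade and Biswas also asked whether their eigenvalue inequality is always strict. It is not. Take two copies of $K_5$ minus an edge, and join the four vertices of degree 3 to a new vertex $0$. The graph is 4-regular. Give the first copy the values $1,\dots,5$, give the corresponding vertices of the second copy six times these values, and let $V_0>30$.

The restrictions of $P$ to the two copies are the same matrix $B$, which does not depend on $V_0$. Let $\lambda_B<1$ be its largest eigenvalue, with eigenfunction $g$. The function equal to $6g$ on the first copy, $-g$ on the second, and zero at $0$ is an eigenfunction of $P$ with eigenvalue $\lambda_B$. Cauchy interlacing gives $\lambda\le\lambda_B$. So $\lambda=\lambda_B$ for every $V_0>30$.

## 5. Concluding remarks

Deepening non-adjacent local minima can make the Metropolis algorithm mix faster. As the error tends to zero, the best possible worst-case gain tends to a factor of two in total variation, entropy, $L^2$ and $L^\infty$.

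Two questions remain. For a fixed $\epsilon<1/2$, we have shown that 2 is the optimal coefficient in (9) for total variation, but we do not know whether the term $8\tilde\tau$ can be dropped. Also, lowering a whole basin changes the flows between states as well as the waiting times, so it is in general not a slowdown. Which changes of that kind admit a universal bound on the speed-up is open.
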